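# Sharp Local Convergence Conditions for the Gauss–Newton Type Method with Successive Approximation of the Inverse Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gauss–Newton type method that updates the inverse of the normal matrix by one Schulz step per iteration. For zero-residual problems with a Lipschitz Jacobian of full column rank at the solution, we find its exact worst-case convergence radius when only the first normal matrix is inverted. This radius does not depend on the condition number. It remains valid, with quadratic convergence, when the initial matrix is any sufficiently small positive multiple of the identity. Under a center Lipschitz condition we also prove local convergence for nonzero residuals below a sharp threshold.

## 1 Introduction

We consider the nonlinear least squares problem

$$\min_{x\in\mathbb R^n}\ \tfrac12F(x)^TF(x),\tag{1}$$

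where $F:\mathbb R^n\to\mathbb R^m$, $m\ge n$, is continuously differentiable. Put $J=F'$ and $G=J^TJ$. Let $x^*$ be a solution at which $A^*=G(x^*)^{-1}$ exists, and let $L>0$ be a Lipschitz constant of $J$. Using Euclidean and spectral norms, we set

$$B=\|A^*\|,\quad C=\|J(x^*)\|,\quad \kappa=C\sqrt B,\quad R=\frac1{L\sqrt B},\quad \sigma=BL\|F(x^*)\|.$$

Linear systems can be avoided by refining an approximate inverse together with the iterate. This approach goes back to Ulm [2], see also Hald [3], and Vaarmann [4] used it for least squares problems. Iakymchuk and Shakhno [1, Theorem 2.1] proved quadratic convergence of such a Gauss–Newton type method for $\sigma=0$. Further variants are studied in [5]. The hypotheses of [1] force

$$\max\{\|x_0-x^*\|,\|A_0-A^*\|\}<(C^2+2B^2C^3L)^{-1}.$$

The radius is therefore below $R/(2\kappa^3)$, and an accurate inverse is needed at the start.

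For comparison, the exact Gauss–Newton method has the optimal radius $2R/3$ when $\sigma=0$ [6], and it converges locally when $\sigma<1$ [7]. The recent quasi-Gauss–Newton methods of Liu and Luo [8] may start from a multiple of the identity. Their analysis of the overdetermined case gives a linear rate and requires $\|x_0-x^*\|<R/(4\kappa)$.

We leave the method of [1] unchanged. For $\sigma=0$ and $A_0=G(x_0)^{-1}$ we show that its exact radius is $0.2604\ldots R$. A small multiple of the identity gives at least the same radius, and at least $R/3$ when $\kappa\ge4/3$. We also obtain a sharp condition for symmetric positive definite starting matrices when $\sigma=0$, and local convergence for every $\sigma<1$.

Three ideas are borrowed. Starting the Schulz iteration for a fixed matrix from a small multiple of a known matrix is classical [9]. Keeping an approximation on one side of its target in the matrix order is used in [8, 10]. Lemma 2.7(i) is modeled on the error monotonicity argument for the Landweber iteration [11].

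## 2 Method with Successive Approximation and its Convergence Radius

With $E$ the identity matrix, the method reads

$$x_{k+1}=x_k-A_kJ(x_k)^TF(x_k),\tag{2}$$

$$A_{k+1}=A_k[2E-G(x_{k+1})A_k],\qquad k=0,1,2,\dots\tag{3}$$

In $\Omega=\{x:\|x-x^*\|\le R\}$ we use either the classic or the center Lipschitz condition:

$$\|J(x)-J(x')\|\le L\|x-x'\|,\tag{4}$$

$$\|J(x)-J(x^*)\|\le L\|x-x^*\|.\tag{5}$$

If a condition is known only in a smaller ball, one increases $L$ until $\Omega$ fits into that ball.

Write $J_*=J(x^*)$ and $G_*=G(x^*)$, and measure the errors by

$$t_k=\frac{\|x_k-x^*\|}R,\quad \xi_k=BL\|J_*(x_k-x^*)\|,\quad d_k=\|E-G_*^{1/2}A_kG_*^{1/2}\|,\quad \varepsilon_k=d_k+12\xi_k.$$

Note that $t_k\le\xi_k$ and $\|A_k-A^*\|\le Bd_k$. Finally, let

$$\tau=1-\frac1{\sqrt{2\sqrt2-1}}=0.2604\ldots$$

**Theorem 2.1** *Let $F(x^*)=0$ and let (4) hold. Assume one of the following.*

*(a) $t_0<\tau$, and either $A_0=G(x_0)^{-1}$ or $A_0=\alpha E$ with $0<\alpha\le\|J(x_0)\|^{-2}$.*

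*(b) $t_0\le1/3$ and $A_0=\alpha E$ with $0<\alpha\le\min\{B,\|J(x_0)\|^{-2}\}$.*

*(c) $x_0\in\Omega$, $A_0$ is symmetric positive definite, the eigenvalues of $A_0G(x_0)$ are at most $u\in[1,2)$, and $h=BL\|F(x_0)\|$ satisfies*

$$h<\frac12,\qquad u\Big(1+\frac{uh}{1-2h}\Big)^2<2.\tag{6}$$

*Then $t_k\le1/3$ for all $k$, $x_k\to x^*$ and $A_k\to A^*$. Moreover, with $k_0=\max\{0,\lceil-\log_2\lambda_{\min}(A_0G_*)\rceil\}$,*

$$\varepsilon_{k_0+N}\le\tfrac12,\qquad \varepsilon_{k+1}\le\varepsilon_k^2\quad(k\ge k_0+N).$$

*The integer $N$ depends only on $t_0$ in case (a), is an absolute constant in case (b), and depends only on $u$ and $h$ in case (c).*

In case (b), the restriction $\alpha\le B$ is automatic when $\kappa\ge4/3$, because $\sqrt B\|J(x_0)\|\ge\kappa-t_0$. In this case the accuracy $\varepsilon_k\le\epsilon\le1/2$ is reached after

$$\log_2(B/\alpha)+\log_2\log_2(1/\epsilon)+O(1)$$

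iterations. For $\alpha\le B/2$ this count is exact up to the additive constant, since a linear $F$ gives $d_k=(1-\alpha/B)^{2^k}$.

The second theorem allows nonsymmetric starting matrices and nonzero residuals.

**Theorem 2.2** *Let (5) hold.*

*(a) If $\sigma=0$ and $A_0$ is any matrix with $\varepsilon_0<1$, then $\varepsilon_{k+1}\le\varepsilon_k^2$ for all $k$. This applies whenever $C^2\|A_0-A^*\|+12BCL\|x_0-x^*\|<1$. If $\sigma=0$, $A_0=A^*$ and $t_0\le1/(6\sqrt\kappa)$, then $\varepsilon_1<1$ and the same estimate holds for $k\ge1$.*

*(b) There is an absolute constant $c>0$ with the following property. Let $\sigma<1$ and $t_0\le c(1-\sigma)$, and let $A_0$ be as in Theorem 2.1(a). Then $x_k\to x^*$, $A_k\to A^*$ and $\xi_{k+1}\le(\sigma+o(1))\xi_k$.*

The third theorem shows which of these conditions cannot be relaxed.

**Theorem 2.3** *In each of the following situations there is a problem satisfying (4) for which $x_k\not\to x^*$.*

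*(a) $\sigma=0$, $A_0=uG(x_0)^{-1}$ with any $u\in[1,2)$, and the second inequality in (6) is an equality. For $u=1$ the example has $t_0=\tau$. Any $m\ge n$ is possible, and so is any $\kappa\ge1$ if $n\ge2$.*

*(b) $\sigma=0$, $A_0=A^*$ and $t_0<1.3/\sqrt\kappa$, with any $\kappa\ge2$.*

*(c) $\sigma=1$, with arbitrary $A_0$ and $x_0\ne x^*$.*

Thus $\tau R$ is the exact radius for $A_0=G(x_0)^{-1}$. Taking $n=1$ shows that it is also the best radius valid for all scalar starts in Theorem 2.1(a). For $A_0=A^*$ the radius has exact order $R/\sqrt\kappa$. Hence no hypothesis that only requires $A_0$ to be close to $A^*$ can give a radius independent of $\kappa$.

**Notation for the proofs.** Replace $x$, $F$, $A$ by $(x-x^*)/R$, $BLF$, $A/B$. This preserves (2)–(3) and the error measures, so we may assume

$$x^*=0,\qquad B=L=R=1,\qquad G_*\succeq E.$$

Here $\preceq$ is the order of symmetric matrices. We denote one step by $(x,A)\mapsto(x_+,A_+)$ and drop the index $k$. Condition (5) gives $\|(J(x)-J_*)z\|\le t\|J_*z\|$ for all $z$, so

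$$(1-t)^2G_*\preceq G(x)\preceq(1+t)^2G_*\qquad(x\in\Omega).\tag{7}$$

For $A\succ0$ put

$$K=J(x)A^{1/2},\quad \hat K=J(x_+)A^{1/2},\quad y=A^{-1/2}x,\quad q=K^TF(x),$$

$$b=Ky=J(x)x,\quad w=F(x)-F(0)-b,\quad \varphi=\|F(x)\|.$$

Then $x_+=A^{1/2}(y-q)$. We call $(x,A)$ *admissible* if $x\in\Omega$, $A\succ0$ and $\|K\|\le1$. For $t<1$, (7) yields

$$A\preceq\|K\|^2(1-t)^{-2}G_*^{-1}\preceq\|K\|^2(1-t)^{-2}E.\tag{8}$$

**Lemma 2.4** *Let (5) hold, let $x\in\Omega$, and let $A$ be any matrix. Then*

$$\xi_+\le d\xi+(1+d)\,t\,(\sigma+2\xi),\qquad d_+\le d^2+3(1+d)^2\xi_+,\tag{9}$$

*the second inequality provided that $\xi_+\le1$. If $\sigma=0$ and $\varepsilon<1$, then $\varepsilon_+\le\varepsilon^2$.*

*Proof.* Put $S=G_*^{1/2}$, $\tilde A=SAS$, $Q=J_*S^{-1}$ and $\Delta=(J(x)-J_*)S^{-1}$. Then $Q^TQ=E$, $Q^TF(0)=0$ and $\|\Delta\|\le t$. Also $F(x)=F(0)+QSx+g$ with $\|g\|\le t^2/2$. Hence

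$$Sx_+=(E-\tilde A)Sx-\tilde A\,[Q^Tg+\Delta^TF(x)].$$

The bracket has norm at most $t^2/2+t(\sigma+\xi+t^2/2)\le t(\sigma+2\xi)$, which proves the first inequality.

For the second, use

$$E-\tilde A_+=(E-\tilde A)^2+\tilde A\,[S^{-1}G(x_+)S^{-1}-E]\,\tilde A.$$

By (7), this bracket has norm at most $3\xi_+$.

If $\sigma=0$ and $\varepsilon<1$, then $\xi_+\le d\xi+4\xi^2\le\xi$. Therefore $\varepsilon_+\le d^2+24(d\xi+4\xi^2)\le\varepsilon^2$. ∎

**Lemma 2.5** *Let (5) hold, $A\succ0$, $x_+\in\Omega$ and $\|\hat K\|^2\le\zeta<2$. Then $(x_+,A_+)$ is admissible, $A_+\preceq2A$, and*

$$\|y_+\|^2=(y-q)^T(2E-\hat K^T\hat K)^{-1}(y-q).\tag{10}$$

*If these assumptions hold at the first $k$ steps and $t_1,\dots,t_k\le\bar t$, then*

$$A_k^{-1}\preceq2^{-k}A_0^{-1}+\frac{(1+\bar t)^2}{2-\zeta}\,G_*.\tag{11}$$

*Proof.* We have $A_+=A^{1/2}(2E-\hat K^T\hat K)A^{1/2}$. This gives $0\prec A_+\preceq2A$ and (10). Admissibility follows from

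$$J(x_+)A_+J(x_+)^T=E-(E-\hat K\hat K^T)^2\preceq E.$$

Since $\frac1{2-s}\le\frac12+\frac s{2(2-\zeta)}$ on $[0,\zeta]$, we have

$$A_+^{-1}\preceq\frac12A^{-1}+\frac{G(x_+)}{2(2-\zeta)}.$$

Iterating and using (7) gives (11). ∎

In the next two lemmas, $F(0)=0$ and (4) holds. For $x,x_+\in\Omega$, condition (4) and Taylor's formula give

$$\|w\|\le\tfrac12t^2,\qquad \varphi\ge\xi-\tfrac12t^2\ge t-\tfrac12t^2,\tag{12}$$

$$\|\hat K-K\|\le\|A\|\|q\|,\qquad \varphi_+\le\|F(x)-Kq\|+\tfrac12\|A\|\|q\|^2.\tag{13}$$

Here (12) needs only $x\in\Omega$. Since $\|b\|\ge(1-t)t$, we also have $\|w\|\le\|b\|/4$ when $t\le1/3$.

**Lemma 2.6** *Let $u\in[1,2)$ and $h$ satisfy (6), and put $\gamma=h/(1-2h)$. Suppose that $x\in\Omega$, $A\succ0$, $\|K\|^2\le u$ and $\varphi\le h$. Then*

$$t<\tau,\qquad \|\hat K\|^2\le u(1+u\gamma)^2,\qquad \varphi_+\le\varphi,$$

*and the new pair satisfies the same assumptions with $u=1$. If $u=1$ and $\varphi>0$, then $\varphi_+\le\varphi-\|q\|^2/(4\varphi)$.*

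*Proof.* By (12), $(1-t)^{-2}\le(1-2h)^{-1}=1+2\gamma$. By (6), $u\gamma<\sqrt{2/u}-1\le\sqrt2-1$. Hence $t<\tau$.

We have $\|q\|\le\sqrt u\,h$, and (8) gives $\|A\|\le u/(1-2h)$. So $\|x_+-x\|\le u\gamma$ and $x_+\in\Omega$. Now (13) gives $\|\hat K\|\le\sqrt u(1+u\gamma)<\sqrt2$, and the new pair is admissible by Lemma 2.5.

If $\varphi=0$, then $x_+=x$. Otherwise, combine $\|F(x)-Kq\|^2\le\varphi^2-(2-u)\|q\|^2$ and $\|A\|\varphi\le u\gamma$ with (13):

$$\varphi_+\le\varphi-(2-u-u\gamma)\frac{\|q\|^2}{2\varphi}.$$

The coefficient $2-u-u\gamma$ is positive, because $\sqrt{2/u}\le3-u$ on $[1,2]$. For $u=1$ it exceeds $1/2$. Finally, (6) remains true when $u$ is replaced by $1$. ∎

With a scalar start, the initial residual may be of order $\kappa$, so Lemma 2.6 need not apply. The following lemma controls the iteration until it does.

**Lemma 2.7** *Let $(x,A)$ be admissible, $A\preceq\mu E$ with $\mu\le2$, and $\sqrt\mu\|y\|\le1/3$. Then $t\le1/3$, $x_+\in\Omega$, and:*

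*(i) if $\mu\le0.7$, then $\|\hat K\|\le1.35$ and $\|y_+\|^2\le\frac12\|y\|^2$;*

*(ii) if $\mu\le1.05$, then $\|\hat K\|\le1.4$;*

*(iii) $\varphi_+\le1/4$ if $\mu\ge0.525$, and $\varphi_+\le2/9$ if $\mu\ge0.7$.*

*Proof.* We have $t\le\sqrt\mu\|y\|\le1/3$ and $\|q\|\le\varphi\le\|y\|+1/18$. Thus $\|x_+-x\|\le\sqrt\mu\|q\|<2/3$, and $x_+\in\Omega$. By (13), $\|\hat K-K\|\le\sqrt\mu/3+\mu/18$, which proves (ii).

(i) The case $y=0$ is trivial, so put $\lambda=\|b\|/\|y\|\le1$. From $\|q\|\le\frac54\|b\|$ we get

$$\|\hat K-K\|\le\tfrac54\mu\|b\|\le\tfrac5{12}\sqrt{0.7}\,\lambda\le0.35\lambda.$$

So $\|\hat K\|\le1.35$, and for every vector $z$,

$$\|\hat Kz\|^2\le\tfrac43\|Kz\|^2+\tfrac12\lambda^2\|z\|^2.$$

Put $a=2-\lambda^2/2\ge3/2$. Since $E-K^TK\succeq0$,

$$2z^T(E-K^TK)y\le a(\|z\|^2-\|Kz\|^2)+\frac{\|y\|^2-\|b\|^2}a.$$

Now $y-q=(E-K^TK)y-K^Tw$. Therefore (10) and the last two inequalities give

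$$\begin{aligned}
\|y_+\|^2&=\max_z\big\{2z^T(y-q)-2\|z\|^2+\|\hat Kz\|^2\big\}\\
&\le\frac{\|y\|^2-\|b\|^2}a+\max_z\big\{2\|Kz\|\|w\|-(a-\tfrac43)\|Kz\|^2\big\}\\
&\le\frac{\|y\|^2-\|b\|^2}a+\frac{\|w\|^2}{a-4/3}.
\end{aligned}$$

As $a-4/3\ge a/9$ and $\|w\|\le\|b\|/4$, we conclude that

$$\|y_+\|^2\le\frac{1-7\lambda^2/16}{2-\lambda^2/2}\,\|y\|^2\le\tfrac12\|y\|^2.$$

(iii) Let $W=KK^T$ and $P=(E-W)^2+\frac\mu4W$, so that $0\preceq P\preceq E$. Put $\psi=\|F(x)-Kq\|$ and $\nu=\|P^{1/2}F(x)\|$. Then $\nu^2=\psi^2+\frac\mu4\|q\|^2$.

On $[0,1]$ we have $s(1-s)^2\le0.175(1-s^2)$, because $s^2-0.825s+0.175$ has negative discriminant. Hence

$$\|P^{1/2}K\|^2\le\max_{0\le s\le1}\big\{s(1-s)^2+\tfrac\mu4s^2\big\}\le\tfrac14\max\{0.7,\mu\}.$$

From $F(x)=Ky+w$ it follows that

$$\nu\le\tfrac16\max\{1,\sqrt{0.7/\mu}\}+\tfrac1{18}.$$

This is at most $1/4$ for $\mu\ge0.525$, and at most $2/9$ for $\mu\ge0.7$. Since $\psi\le\nu\le1/4$, (13) yields

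$$\varphi_+\le\psi+2(\nu+\psi)(\nu-\psi)\le\nu.\qquad∎$$

**Proof of Theorem 2.1.** We first show that, at some index not exceeding $k_0+1$, the iterates satisfy the assumptions of Lemma 2.6 with $u=1$. In case (c) this happens at index $1$, by that lemma.

*The first step in case (a).* Both starting pairs are admissible and satisfy $\|A_0G(x_0)\|\le1$. We have $x_1-x_0=-A_0G(x_0)x_0-A_0^{1/2}K_0^Tw_0$, so (8) and (12) give

$$\|x_1-x_0\|\le t_0+\frac{t_0^2}{2(1-t_0)}<0.31.$$

Hence $x_1\in\Omega$, and

$$\|\hat K_0\|\le1+\frac{\|x_1-x_0\|}{1-t_0}\le\frac12+\frac1{2(1-t_0)^2}<\sqrt2.\tag{14}$$

The last inequality is equivalent to $t_0<\tau$. By Lemma 2.5, $(x_1,A_1)$ is admissible.

If $A_0=G(x_0)^{-1}$, then $F(x_0)-K_0q_0=(E-K_0K_0^T)w_0$. Therefore $\varphi_1\le\frac12(t_0^2+0.31^2)<2/9$. The values $u=1$, $h=2/9$ satisfy (6), with $1+\gamma=1.4$. This settles the start $A_0=G(x_0)^{-1}$.

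*Scalar starts in cases (a) and (b).* Put $\mu_k=2^k\alpha$, and let $j$ be the first index with $\mu_j>0.7$. Then $j\le k_0$. Also $\mu_j\le2$, since $\alpha\le(1-\tau)^{-2}<2$ in case (a) and $\alpha\le1$ in case (b).

Initially $\sqrt{\mu_0}\|y_0\|=t_0\le1/3$. By Lemmas 2.5 and 2.7(i), all pairs with $k\le j$ are admissible and satisfy

$$A_k\preceq\mu_kE,\qquad \sqrt{\mu_k}\|y_k\|\le1/3.$$

At step $j$ there are three possibilities.

- If $\mu_j\le1.05$, then $\|\hat K_j\|\le1.4$ by Lemma 2.7(ii).
- If $\mu_j>1.05$ and $j\ge1$, then $\mu_j\le1.4$ and $\mu_{j-1}>0.525$. Lemma 2.7(iii) gives $\varphi_j\le1/4$, and (13) gives $\|\hat K_j\|\le1.35$.
- If $\mu_j>1.05$ and $j=0$, we are in case (a), and (14) applies.

In each case $(x_{j+1},A_{j+1})$ is admissible, and $\varphi_{j+1}\le2/9$ by Lemma 2.7(iii).

*The rate.* Once Lemma 2.6 applies, it applies at every later step. Consequently, $t_k\le1/3$ and $\|\hat K_k\|^2\le\zeta<2$ for all $k$. The number $\zeta$ depends only on $t_0$ in case (a), equals $1.96$ in case (b), and depends only on $u,h$ in case (c).

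Put $M=1+2/(2-\zeta)\ge2$, and let $k\ge k_0+1$. Then $\varphi_k<1/4$, and (11) gives $A_k^{-1}\preceq MG_*$. Thus $\|y\|\le\sqrt M\,\xi$. Using $\|w\|\le\frac14\|b\|$, $\|b\|\ge\frac23\xi$ and $\|b\|\ge\frac45\varphi$, we get

$$\|q\|\|y\|\ge q^Ty=F(x)^Tb\ge\tfrac34\|b\|^2\ge\tfrac25\xi\varphi.$$

Hence $\|q\|^2\ge4\varphi^2/(25M)$, and Lemma 2.6 gives

$$\varphi_{k+1}\le\Big(1-\frac1{25M}\Big)\varphi_k.$$

By (12), $\xi_k\le\frac65\varphi_k$. So $\xi_k\le1/(24M)$ after a number of further steps that depends only on $M$.

At that index, (8) and (11) place the spectrum of $G_*^{1/2}A_kG_*^{1/2}$ in $[1/M,(48/47)^2]$. Therefore $d_k\le1-1/M$ and $\varepsilon_k\le1-1/(2M)$. From then on $\varepsilon_{k+1}\le\varepsilon_k^2$ by Lemma 2.4, and $\lceil\log_2(2M)\rceil$ more steps bring $\varepsilon_k$ below $1/2$. ∎

**Proof of Theorem 2.2.** (a) The first assertion is Lemma 2.4, and the sufficient condition follows from the definition of $\varepsilon_0$. If $A_0=A^*$, then $d_0=0$ and $\xi_0\le\kappa t_0$. So (9) gives $\xi_1\le2\kappa t_0^2\le1/18$ and $\varepsilon_1\le15\xi_1<1$.

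(b) Put $X=(1-\sigma)/152$, $\theta=(1+\sigma)/2$ and $c=e^{-15}/304$. We claim that the conclusion holds as soon as some pair satisfies

$$d\le2/3,\qquad \xi\le e^{-8}X.\tag{15}$$

Number the iterates from that pair, and suppose that $\xi_j\le X$ for $j\le k$. By (9), $d_j\le2/3$ for $j\le k$, and $d_{j+1}\le\frac23d_j+12X$ for $j<k$. Hence $d_j\le(2/3)^{j+1}+36X$, and

$$\xi_{j+1}\le(\sigma+2d_j+4X)\xi_j\le\theta\big(1+4(2/3)^{j+1}\big)\xi_j\qquad(j\le k).$$

Thus $\xi_{k+1}\le e^8\theta^{k+1}\xi_0\le X$, which closes the induction. So $\xi_k\to0$. Then (9) gives $d_k\to0$ and the asserted rate. It remains to reach (15) from each start.

Let $A_0=G(x_0)^{-1}$. Then

$$x_1=-A_0\big[J(x_0)^Tw_0+(J(x_0)-J_*)^TF(0)\big].$$

Under (5) we have $\|w\|\le\frac32t^2$, so $\|J(x_0)x_1\|\le\frac32t_0^2+t_0/(1-t_0)$. Since $t_0\le1/48$, (7) gives $\xi_1\le2t_0$ and $d_0\le1/20$. By (9), $d_1\le2/3$, so (15) holds at index $1$.

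Let $A_0=\alpha E$, and put $\mu_k=2^k\alpha$ and $v_k=\sqrt{\mu_k}\|y_k\|$. Consider an admissible pair with $A\preceq\mu E$, $\mu\le1$ and $v\le1/48$. Then $t\le v$, and

$$y-q=(E-K^TK)y-g,\qquad g=K^Tw+A^{1/2}(J(x)-J_*)^TF(0),$$

where $\|g\|\le\frac{33}{32}v$. So $t_+\le3v$, and $\|\hat K-K\|\le\sqrt\mu(t+t_+)\le\sqrt\mu/12$. It follows that

$$\|\hat K\|^2\le\tfrac54,\qquad 2E-\hat K^T\hat K\succeq(1-\sqrt\mu/4)(2E-K^TK).$$

Lemma 2.5 applies. Since $2(1-s)^2\le2-s$ on $[0,1]$, (10) gives

$$v_+\le(1-\sqrt\mu/4)^{-1/2}\big(1+\tfrac32\sqrt\mu\big)v\le e^{2\sqrt\mu}v.$$

The sum of $\sqrt{\mu_k}$ over all $\mu_k\le1$ is at most $2+\sqrt2$. By induction, $v_k\le e^7t_0<1/48$ up to and including the first index $k$ with $\mu_k>1$.

At this index $\xi_k\le\|y_k\|/(1-t_k)\le2e^7t_0\le e^{-8}X$. By (8) and (11), the spectrum of $G_*^{1/2}A_kG_*^{1/2}$ lies in $[1/3,(48/47)^2]$. Hence (15) holds. ∎

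**Proof of Theorem 2.3.** All three examples have $x^*=0$ and $B=1$, and satisfy (4) with $L=1$. Other values of $B$ and $L$ follow by scaling.

(a) For $(p,p')\in\mathbb R\times\mathbb R^{n-1}$ let

$$F(p,p')=(p-p^2/2,\ \kappa p',\ 0)\in\mathbb R^m.$$

Take $x_0=(t,0)$ with $t=1-\sqrt{1-2h}$. All $x_k$ lie on the first axis, and all $A_k$ are diagonal. The first coordinate $p_1$ of $x_1$ is negative and satisfies

$$1-p_1=(1-t)\Big(1+\frac{uh}{1-2h}\Big).$$

With equality in (6), the first diagonal entry of $A_0G(x_1)$ equals $2$. That entry of $A_k$ is then zero for all $k\ge1$, so $x_k=x_1\ne0$. For $u=1$, equality in (6) means $t=\tau$.

(b) Let $F(p,p')=(p-p^2/4,\ \kappa p'+pp'/2)$ on $\mathbb R^2$, so that $A^*=\operatorname{diag}(1,\kappa^{-2})$. Take $x_0=(0,t)$ with $\kappa t^2=4(\sqrt2-1)$. Then $x_1=(-\kappa t^2/2,0)$, and $J(x_1)$ is diagonal with first entry $\sqrt2$. The iteration stalls at $x_1$ as in (a).

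(c) For $F(x)=(\sin x,\cos x)$ we have $\sigma=1$ and $J^TF\equiv0$, so $x_k=x_0$ for all $k$. ∎

## 3 Numerical Results

We evaluate the guaranteed radii for the Extended Rosenbrock function, the test problem of [1]. For $x=(p_1,\dots,p_n)$ with $n$ even,

$$F_{2i-1}=10(p_{2i}-p_{2i-1}^2),\qquad F_{2i}=1-p_{2i-1}.$$

Here $L=20$, and $G_*$ consists of $2\times2$ blocks with trace $501$ and determinant $100$. Hence $B\approx5.008$, $C\approx22.38$, $\kappa\approx50.08$ and $R\approx0.02234$ for every even $n$. The entries of Tab. 1 come from the formulas above, not from runs of the method.

**Table 1.** Guaranteed convergence radii of the method (2)–(3).

| Result | Starting matrix | Radius $r$ |
|---|---|---|
| [1, Theorem 2.1] | within $r$ of $A^*$ | less than $8.9\cdot10^{-8}$ |
| Theorem 2.2(a) | within $r$ of $A^*$ | $3.6\cdot10^{-5}$ |
| Theorem 2.2(a) | $A^*$ | $5.2\cdot10^{-4}$ |
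| Theorem 2.1(a) | $G(x_0)^{-1}$ | $5.8\cdot10^{-3}$ |
| Theorem 2.1(b) | $E/\operatorname{tr}G(x_0)$ | $7.4\cdot10^{-3}$ |

On this problem the guaranteed radius grows by a factor of more than $8\cdot10^4$, and the largest value belongs to the start that needs no inversion at all. The constant $\tau$, condition (6) and the threshold $\sigma<1$ are sharp. We do not claim that the constants $1/3$ and $c$ are optimal, and the exact radius for small $\alpha$ remains open.
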